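# A Tight Effort Bound for Decentralized Control of Ball-Shaped Signal Temporal Logic Tasks on Large All-to-All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much control effort is lost when signal temporal logic (STL) tasks are enforced by local controllers. We consider fully actuated subsystems in $\mathbb R^n$, $n\ge2$, with all-to-all consensus coupling and unknown bounded loads. Each must always satisfy the predicate $1-\|x\|^2\ge0$. Their $L^1$ effort is compared with the least effort that, in hindsight, satisfies the tasks with robustness $r\in(0,1/4]$. We prove that the best ratio achievable by deterministic decentralized controllers tends to exactly $1/\sqrt r$ as the network grows. A one-sided version of the funnel controller of Liu, Saoud, Jagtap, Dimarogonas and Zamani comes arbitrarily close to this ratio on every balanced network. The matching lower bound allows unlimited memory, a common clock, full knowledge of the model, and centralized control inside teams, provided there are sufficiently many teams. In contrast, a causal centralized controller achieves a ratio $O(n^2)$ on the all-to-all network, for every positive margin and network size.

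## I. Introduction

Large interconnected systems are usually controlled one subsystem at a time. Assume-guarantee contracts justify this practice by deriving a property of the network from properties of its components [1]. Liu et al. [2] combined such contracts with the funnel-based approach to STL of [3]. They obtained closed-form controllers that use only the local state and the time, and that enforce a fragment of STL on networks of any size.

That result concerns correctness and leaves the effort open. When a subsystem approaches the lower boundary of its funnel, its controller pushes along the gradient of its own robustness function. The coupling transmits this push to the other subsystems, which may have to push back. Much of the effort can therefore be spent on forces that cancel. One may hope to avoid this waste with better local controllers, which remember the past, probe the network, or follow a common schedule.

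In this paper, we show that this hope fails in the worst case. For ball-shaped targets in dimension at least two, no deterministic decentralized controller on a large all-to-all network improves on the gradient law, even by a constant factor. Here the effort is compared with that of the best trajectory whose robustness is a fixed fraction, at most $1/4$, of the largest possible value. Our model differs from [2] in two ways. We include unknown additive loads, and we require only the lower funnel bound, which is the one that implies the task.

**Related work:** The framework of [2] has been extended to collaborative tasks [4] and to observer-based designs [5]. We know of no comparison with the optimal effort in this line of work. Competitive ratios for control design under limited model information were studied in [6], [7] for linear-quadratic problems. In our lower bound the model is fully known and only measurements are limited. The decentralized online algorithms of [8], [9] rely on communication and strongly convex costs, neither of which is available here. An $\ell^1$ optimality property of equilibria under decentralized anti-windup control appears in [10].

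The closest problem in online optimization is convex body chasing [11], where a single decision maker achieves a ratio linear in the dimension [12], [13]. We use the theorem of [12] in Section V. Giving the benchmark a stricter constraint is known as resource augmentation, see e.g. [14]. Our upper bound combines two standard tools: the distance to the benchmark as a potential function, and the nonexpansiveness of diffusive coupling, as in contraction analysis [15]. The use of Ramsey's theorem to make arbitrary algorithms behave uniformly goes back to [16], [17].

We make three contributions.

- **Controller synthesis.** For strongly concave smooth predicates, nonexpansive drifts and balanced diffusive coupling, a one-sided version of the controller of [2] has an effort ratio independent of the network (Theorem 3.1).
- **Fundamental limits.** For ball-shaped always-tasks with $n\ge2$ and $r\le1/4$ on large all-to-all networks, this ratio is optimal among all deterministic decentralized controllers, including its constant (Theorem 4.2). This is the main result.
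- **The source of the loss.** On the same networks, a causal centralized controller has a ratio that stays bounded as $r\to0$ (Theorem 5.1). The divergence is thus caused by decentralization, and not by ignorance of future loads.

## II. Preliminaries and Problem Formulation

**Notation:** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb S$ for the unit sphere of $\mathbb R^n$. A bar denotes the average over subsystems, as in $\bar x=\frac1N\sum_{i=1}^Nx_i$. Differential equations and inequalities hold almost everywhere.

### A. STL tasks and funnel contracts

Subsystem $i$ has a non-temporal formula $\psi_i$ with robustness function $\rho_i:\mathbb R^n\to\mathbb R$, whose maximum is $\rho_i^{opt}$. The always-task $G_{[0,T]}\psi_i$ holds if $\rho_i(x_i(t))\ge0$ on $[0,T]$. It holds with robustness $r$ if $\rho_i(x_i(t))\ge r$ on $[0,T]$.

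More generally, let $\ell_i$ be nondecreasing and continuously differentiable, and consider the guarantee
$$\rho_i(x_i(t))>\ell_i(t)\qquad\text{for all }t\ge0. \tag{1}$$
With $\ell_i=\rho_i^{max}-\gamma_i$, this is the lower funnel bound through which [2], [3] enforce always-, eventually- and eventually-always tasks. The choice $\ell_i\equiv0$ corresponds to $G_{[0,T]}\psi_i$.

**Assumption 2.1.** Each $\rho_i$ is twice continuously differentiable, and $\mu_iI_n\preceq-\nabla^2\rho_i\preceq L_iI_n$ for some $0<\mu_i\le L_i$.

A standard consequence is
$$2\mu_i(\rho_i^{opt}-\rho_i)\le\|\nabla\rho_i\|^2\le2L_i(\rho_i^{opt}-\rho_i). \tag{2}$$

### B. Interconnected control systems

We consider $N$ subsystems
$$\dot x_i=f_i(x_i)+\sum_ja_{ij}(x_j-x_i)+d_i(t)+u_i,\qquad x_i\in\mathbb R^n. \tag{3}$$
The load $d=(d_1,\dots,d_N)$ is measurable, bounded, and unknown to the controllers. For a subsystem with an input matrix $g_i$ of full row rank, as in [2], our $u_i$ stands for the whole actuation term $g_iu_i$.

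**Assumption 2.2.** The weights are nonnegative and balanced, that is, $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Each $f_i$ is locally Lipschitz and satisfies $\langle f_i(x)-f_i(y),x-y\rangle\le0$.

**Definition 2.3** (Effort). The effort of an input is
$$E_T(u)=\sum_{i=1}^N\int_0^T\|u_i(t)\|\,dt .$$
A *benchmark* is a solution $y$ of (3) under an integrable input $v$, with the same load and initial state as $x$, such that $\rho_i(y_i(t))\ge\ell_i(t)+r$ on $[0,T]$ for all $i$. We denote by $E^*_{T,r}(d)$ the infimum of $E_T(v)$ over all benchmarks.

For $\ell_i\equiv0$, this is the least effort with which any input satisfies $\bigwedge_iG_{[0,T]}\psi_i$ with robustness $r$.

**Problem 2.4.** Find the smallest $C$ for which decentralized controllers can enforce the tasks and ensure $E_T(u)\le C\,E^*_{T,r}(d)$, up to an additive constant independent of $T$ and $d$.

## III. Decentralized Controller Design

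For $0<\theta<r$, consider the feedback
$$u_i(x_i,t)=\kappa\big(\rho_i(x_i)-\ell_i(t)\big)\nabla\rho_i(x_i),\qquad
\kappa(q)=\begin{cases}\dfrac{2\theta}{q(2\theta-q)}\ln\dfrac{2\theta-q}{q},&0<q<\theta,\\[1ex]0,&q\ge\theta.\end{cases} \tag{4}$$
This is the gradient term of the controller [2, eq. (7)] for a funnel of width $2\theta$ above $\ell_i$, switched off from the middle of that funnel upwards.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold. Suppose that $\rho_i(x_i(0))>\ell_i(0)$ and $\ell_i(t)+r\le\rho_i^{opt}$ for all $i$ and $t$. Under (4), the following hold.

(i) Each subsystem satisfies (1) for all locally bounded neighbor trajectories and loads. The network has a unique global solution, which satisfies (1) for every $i$.

(ii) For all $T$ and $d$,
$$E_T(u)\le C_\theta\,E^*_{T,r}(d),\qquad C_\theta=\max_i\sqrt{\frac{L_i}{\mu_i}\cdot\frac{\rho_i^{opt}-\ell_i(0)}{r-\theta}} .$$

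*Proof.* (i) Put $q_i=\rho_i(x_i)-\ell_i$. While $q_i>0$, the feedback is locally Lipschitz and $x_i$ lies in the compact set $\{\rho_i\ge\ell_i(0)\}$. If $q_i<\theta$, then (2) gives $\|\nabla\rho_i\|^2\ge2\mu_i(r-\theta)$. Hence, on each bounded time interval,
$$\dot q_i\ge2\mu_i(r-\theta)\kappa(q_i)-c$$
for some constant $c$. Since $\kappa(q)\to\infty$ as $q\downarrow0$, the function $q_i$ stays bounded away from zero on that interval, and the solution continues. The same argument applies to the network, because all states are bounded while all $q_i$ are positive.

(ii) Let $(y,v)$ be a benchmark and put $e_i=y_i-x_i$. If $u_i\ne0$, then $\rho_i(y_i)-\rho_i(x_i)\ge r-\theta$. In that case $e_i\ne0$, and strong concavity gives
$$\Big\langle\nabla\rho_i(x_i),\frac{e_i}{\|e_i\|}\Big\rangle\ge\frac{r-\theta}{\|e_i\|}+\frac{\mu_i}2\|e_i\|\ge\sqrt{2\mu_i(r-\theta)} .$$
By (2), it follows that $\langle u_i,e_i\rangle\ge\|u_i\|\|e_i\|/C_\theta$. Together with Assumption 2.2, this yields
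$$\frac d{dt}\|e_i\|\le\sum_ja_{ij}\big(\|e_j\|-\|e_i\|\big)+\|v_i\|-\frac{\|u_i\|}{C_\theta} \tag{5}$$
wherever $e_i\neq0$. Inequality (5) also holds almost everywhere on $\{e_i=0\}$, where its left side and $u_i$ vanish. When we sum over $i$, the coupling terms cancel because the weights are balanced. Integrating from $e(0)=0$ gives $E_T(u)\le C_\theta E_T(v)$. ∎

By (i), the guarantee (1) holds whatever the neighbors do. In particular, the corresponding contract is uniformly strongly satisfied in the sense of [2, Definition 3.2].

## IV. A Lower Bound for All Deterministic Decentralized Controllers

### A. Main result

From now on we consider the all-to-all network
$$\Sigma^N:\qquad\dot x_i=-x_i+w_i+u_i,\qquad w_i=\bar x+d_i, \tag{6}$$
with $\rho_i(x)=1-\|x\|^2$ and $\ell_i\equiv0$. This is (3) with $f_i=0$ and $a_{ij}=1/N$. Put $s=\sqrt{1-r}$. The controllers must keep $\|x_i\|\le1$, and a benchmark must keep $\|y_i\|\le s$. The initial state is fixed, known to all controllers, and satisfies $\|x_i(0)\|\le s$. A load is *admissible* if $\|d_i(t)\|\le25$ for all $i$ and $t$.

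**Definition 4.1** (Team controllers). A *team controller* on $[0,T]$ consists of a partition of the subsystems into nonempty teams $\Gamma_k$ and, for each team, a deterministic causal map from bounded measurable signals $(w_i)_{i\in\Gamma_k}$ to integrable inputs $(u_i)_{i\in\Gamma_k}$. It is *decentralized* if every team is a single subsystem. It is *safe* if, under every admissible load, every closed-loop trajectory on an interval $[0,t]\subseteq[0,T]$ satisfies $\|x_i\|\le1$ for all $i$.

Any well-posed controller that uses the time and the past states of its own team defines such a map. This includes well-posed feedbacks $u_i(x_i,t)$ of the kind considered in [2]. The maps need not be continuous, may differ between teams, and may depend on $N$, $T$ and $r$.

**Theorem 4.2.** Let $n\ge2$, $0<r\le1/4$ and $1\le C<1/\sqrt r$. There is an integer $M=M(n,r,C)$ with the following property. For every $N\ge M$, every $T>0$ and every safe team controller for $\Sigma^N$ with at least $M$ teams, there are an admissible load $d$ and a closed-loop trajectory such that
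$$E_T(u)\ \ge\ C\,E^*_{T,r}(d)+\frac T{M+2}-N .$$

The proof uses a load that cancels everything a team could learn about the others. This load pushes one subsystem after another slightly against the boundary of its target. Ramsey's theorem provides many teams that respond in almost the same way. A topological argument then selects pushes whose responses largely cancel, and which the benchmark can all absorb by shifting the whole network once.

### B. A geometric lemma

Let $0<c_1<c_2<1$ and $\delta>0$. Let $\nu_1,\dots,\nu_J\in\mathbb S$ be such that the open balls of radius $\delta$ around them cover $\mathbb S$. Below, $b_j$ will be the net response per unit of effort at a boundary point with inward normal $\nu_j$.

**Lemma 4.3.** Let $n\ge2$, and let $b_1,\dots,b_J\in\mathbb R^n$ have norm at most one. There is a convex combination $b=\sum_j\lambda_jb_j$ with one of the following properties.

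(a) For some $\nu\in\mathbb S$ and $\alpha\in[0,1]$, we have $b=-\alpha\nu$, and $\|\nu_j-\nu\|\le\delta$ whenever $\lambda_j>0$.

(b) We have $\|b\|\le c_2$, and there is $e\in\mathbb S$ such that $\langle\nu_j,e\rangle\ge c_1-\delta$ whenever $\lambda_j>0$.

*Proof.* Suppose that no such combination exists. Let $\lambda_j(\nu)$ be a continuous partition of unity subordinate to the cover, and put $\Psi(\nu)=\sum_j\lambda_j(\nu)b_j$. Since (a) fails, the segment from $\Psi(\nu)$ to $\nu$ avoids the origin. Thus $\Psi/\|\Psi\|$ is homotopic to the identity of $\mathbb S$. It has degree one and is therefore surjective.

For $e\in\mathbb S$, consider the convex hull of the nonempty set $\{b_j:\langle\nu_j,e\rangle\ge c_1-\delta\}$. Since (b) fails, its point of least norm has norm greater than $c_2$. Let $\chi(e)\in\mathbb S$ be the direction of that point. The map $\chi$ is measurable with finitely many values, and
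$$\langle\chi(e),b_j\rangle\ge c_2\qquad\text{whenever }\langle\nu_j,e\rangle\ge c_1-\delta. \tag{7}$$

Let $\omega$ be the uniform probability measure on $\mathbb S$, and let $V(c)$ be the measure of a cap $\{e:\langle e,\nu\rangle\ge c\}$. Given $p\in\mathbb S$, choose $\nu$ with $\Psi(\nu)=\|\Psi(\nu)\|p$. If $\langle e,\nu\rangle\ge c_1$, then (7) applies to every $j$ with $\lambda_j(\nu)>0$. As $\|\Psi(\nu)\|\le1$, we get $\langle\chi(e),p\rangle\ge c_2$. Hence
$$\omega\{e:\langle\chi(e),p\rangle\ge c_2\}\ge V(c_1)\qquad\text{for every }p\in\mathbb S .$$
Integrating over $p$ and using Fubini's theorem gives $V(c_2)\ge V(c_1)$. This is impossible, because $V$ is strictly decreasing on $(0,1)$ when $n\ge2$. ∎

### C. Loads that hide the network

Fix a safe team controller. A *play* on $[0,t]$ consists of Lipschitz curves $z_i$, called anchors, and Lipschitz curves $y_i$, such that
$$z_i(0)=y_i(0)=x_i(0),\qquad\|z_i\|\le3,\qquad\|\dot z_i\|\le20 .$$
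The play is *legal* if $\|y_i\|\le s$ throughout.

Given a play, feed the signals $w_i=\dot z_i+z_i$ to the controllers. Let $u_i$ be the resulting inputs, and let $x_i$ solve the first equation of (6). Define
$$d_i=w_i-\bar x,\qquad v_i=\dot y_i+y_i-\bar y-d_i. \tag{8}$$
Then $x$ is a closed-loop trajectory under the load $d$. If the play is legal, $(y,v)$ is a benchmark for that load. As long as all $\|x_i\|\le2$, the load is admissible, so safety gives $\|x_i\|\le1$. By continuity, the load is admissible and $\|x_i\|\le1$ throughout.

The offsets $\xi_i=x_i-z_i$ satisfy
$$\dot\xi_i=-\xi_i+u_i,\qquad\xi_i(0)=0,\qquad\|\xi_i\|\le4 .$$
In particular,
$$\int_0^t\|\xi_i\|\le\int_0^t\|u_i\|. \tag{9}$$
By construction, *the offsets of a team depend only on the past anchors of that team*.

For the part of a play after a time $t_0$, put
$$A(t)=\frac1N\sum_i\int_{t_0}^t\|\xi_i\|,\qquad B(t)=\frac1N\sum_i\int_{t_0}^t\|v_i\|,\qquad X(t)=\int_{t_0}^t\bar\xi .$$
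We call $A-CB$ the *gain* of that part. Note that $\|X\|\le A$.

A play is *aligned* when $y_i=z_i+\eta$ with $\eta$ independent of $i$. On an interval of alignment, (8) shows that all $v_i$ equal a common $v$, and
$$\dot\eta=v-\bar\xi. \tag{10}$$
Conversely, any choice of anchors and of a bounded $v$ continues an aligned play through (10). We say that the play *coasts* when it is aligned and $v=0$.

A *checkpoint* is a legal play that is aligned at its final time, with $\|\eta\|\le2$ at that time. The play of duration zero is a checkpoint. During legal coasting, $\dot\eta=-\eta+\bar y-\bar x$ with $\|\bar y-\bar x\|\le2$. Legal coasting from a checkpoint can therefore be stopped at any time, and the result is a checkpoint.

Every checkpoint, with final time $t_0$ and $\eta(t_0)=\eta_0$, admits the following *recentering move*: coast for time $1/10$ while moving all anchors linearly to $-\eta_0$. This move is legal. Indeed, with $\vartheta=10(t-t_0)$,
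$$y_i(t)=(1-\vartheta)y_i(t_0)-X(t),\qquad\|y_i(t)\|\le(1-\vartheta)s+0.4\,\vartheta\le s .$$
Here and below we use the following consequences of $r\le1/4$:
$$s\ge0.86,\qquad1-s\le0.54\,r. \tag{11}$$

### D. Proof of the main result

We first fix the constants. Choose $\sqrt r<c_1<c_2<1/C$, and then $0<\delta\le r/100$ with
$$\sqrt r\,(c_1-\delta-\sqrt r)\ge3\delta. \tag{12}$$
Choose $\nu_1,\dots,\nu_J$ as in Subsection IV-B, and set
$$H=4C+1,\qquad\sigma=\frac{\delta}{2JH+2H+6},\qquad\Lambda=\frac{C+1}{1-Cc_2},\qquad P=\Big\lceil\frac{2\Lambda}{\delta\sigma}\Big\rceil .$$
Partition the compact set
$$Z=\{(\iota,a)\in\mathbb R^n\times\mathbb R:\ \|\iota\|\le a,\ \ \delta/2\le a\le H\}$$
into finitely many cells, say $Q$, of diameter at most $1/P$. By Ramsey's theorem [18], there is $M$ such that every coloring of the pairs from $\{1,\dots,M\}$ with $Q^J$ colors has $P+1$ elements whose pairs all have the same color.

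These constants depend only on $n$, $r$ and $C$. For $N\ge M$, put $\tau=\sigma N$ and $T_0=2+M\tau$. Since $M>P>1/\sigma$, we have $\tau\ge1$.

**Proposition 4.4.** Suppose that the controller has at least $M$ teams. Every checkpoint with final time $t_0\le T-T_0$ can be extended, within time $T_0$, to a checkpoint such that the added part has gain at least $\sigma$.

*Proof.* Suppose that no such extension exists, and write $\eta_0=\eta(t_0)$. In particular, $A$ cannot reach $\sigma$ during legal coasting from $t_0$. Every extension below begins with the recentering move.

*Step 1: the initial shift is small.* Assume that $\|\eta_0\|\ge1-s+2\delta$. After recentering, keep coasting, move all anchors linearly in time $1/10$ to
$$-\eta_0-(s-\delta)\,\eta_0/\|\eta_0\|,$$
and hold them there for unit time. We have $y_i=(z_i+\eta_0)-X$, so the play is legal as long as $A\le\sigma$. During the hold, $\|z_i\|\ge1+\delta$ and hence $\|\xi_i\|\ge\delta>\sigma$. Thus $A$ reaches $\sigma$ legally, a contradiction. By (11),
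$$\|\eta_0\|\le0.56\,r\le0.14. \tag{13}$$

*Step 2: idle teams do little.* Define the *idle plan* for the anchors as follows. After recentering, they move linearly to the origin, arrive at time $t_1=t_0+1/5$, and stay there. Put $t_2=t_1+1$ and $\tau_k=t_2+(k-1)\tau$. The plan ends at time $\tau_{M+1}$.

By (13), coasting along this plan is legal as long as $A\le\sigma$. Therefore $A<\sigma$ throughout the idle plan.

*Step 3: the response to one pulse is bounded.* Select one member of each of the teams $1,\dots,M$. A *pulse of team $k$ in direction $j$* changes the anchor of its selected member on $[\tau_k,\tau_{k+1}]$. The anchor moves linearly to $-(1+\delta)\nu_j$ in time $1/10$, stays there for time $\tau-1/5\ge\tau/2$, and returns linearly to the origin. While it stays there, that member has $\|\xi_i\|\ge\delta$.

We claim that $A<H\sigma$ throughout the idle plan modified by a single pulse. Suppose that $A$ reaches $H\sigma$. By Step 2, this happens after $\tau_k$. At that moment, return the pulsed anchor linearly to the origin in time $1/10$, and stop.

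For the benchmark, coast until $t_1$. From then on, keep all $y_i$ equal to one curve $y$ with $\dot y=-\bar x=-\bar\xi-\bar z$. By (8), $v_i=-w_i$ after $t_1$. Only the pulsed member has $w_i\neq0$, so
$$B\le(1+\delta)(2+\tau+0.1)/N\le4\sigma .$$
From $t_1$ until $A$ reaches $H\sigma$, we have $\|y\|\le0.14+(H+2)\sigma\le0.15$. During the final return, $y$ moves by at most $0.1$. The extension is thus legal and ends at a checkpoint. Its gain is at least $H\sigma-4C\sigma=\sigma$, a contradiction. This proves the claim.

*Step 4: many teams respond alike.* For $1\le k<l\le M$, define
$$R_j(k,l)=\frac1{\sigma N}\sum_{i\in\Gamma_k}\int_{\tau_k}^{\tau_l}\big(\xi_i,\|\xi_i\|\big)\,dt,$$
computed when only team $k$ is pulsed, in direction $j$. By Step 3, $R_j(k,l)\in Z$. Color the pair $\{k,l\}$ by the list of cells containing $R_1(k,l),\dots,R_J(k,l)$. Choose $k_1<\dots<k_{P+1}$ whose pairs have one color, and put
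$$(\iota_j,a_j)=R_j(k_1,k_2),\qquad b_j=\iota_j/a_j .$$

Given a word $j_1,\dots,j_P$, modify the idle plan by pulsing team $k_p$ in direction $j_p$ for each $p\le P$. Each team then responds exactly as it would if no other team were pulsed. For $t\in[\tau_{k_p},\tau_{k_{p+1}}]$, the contributions to $(X(t),A(t))$ are as follows.

- Before its pulse, or if it is never pulsed, a team behaves as in the idle plan. All these periods together contribute less than $\sigma$ to $A$.
- For $p'<p$, the contribution of team $k_{p'}$ on $[\tau_{k_{p'}},\tau_{k_{p'+1}}]$ is within $\sigma/P$ of $\sigma(\iota_{j_{p'}},a_{j_{p'}})$.
- The later contribution of that team to $A$ is at most $\sigma/P$, because $R_{j_{p'}}(k_{p'},k_{p'+1})$ and $R_{j_{p'}}(k_{p'},k_{P+1})$ lie in the same cell.
- Team $k_p$ contributes at most $H\sigma$ to $A$ after $\tau_{k_p}$.

Each contribution to $X$ is bounded in norm by the corresponding contribution to $A$. Consequently,
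$$\Big\|X(t)-\sigma\sum_{p'<p}\iota_{j_{p'}}\Big\|\le(H+3)\sigma,\qquad\Big|A(t)-\sigma\sum_{p'<p}a_{j_{p'}}\Big|\le(H+3)\sigma. \tag{14}$$
For $t\le\tau_{k_1}$ the same bounds hold with empty sums. Moreover, $A(\tau_{k_{P+1}})\ge P\sigma\delta/2\ge\Lambda$.

*Step 5: mixing the responses.* Apply Lemma 4.3 to the vectors $b_j$, and let $b=\sum_j\lambda_jb_j$ be the resulting combination. Build the word one letter at a time. Let $m_j$ be $a_j$ times the number of occurrences of $j$ so far, and let $m=\sum_jm_j$. As the next letter, choose any $j$ with $\lambda_j>0$ and $m_j\le\lambda_jm$. Such a letter exists because both sides have the same sum over the support of $\lambda$.

By induction, $m_j-\lambda_jm\le H$ for all $j$ at every stage. These differences sum to zero, so $\sum_j|m_j-\lambda_jm|\le2JH$. Since $\|b_j\|\le1$, (14) gives
$$\|X(t)-A(t)\,b\|\le(2JH+2H+6)\sigma=\delta\qquad\text{on }[t_0,\tau_{k_{P+1}}]. \tag{15}$$

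*Step 6: the benchmark.* Use the anchors of Step 5 and keep the play aligned. Coast until $t_1$. On $[t_1,t_2]$, apply $v=\eta^*-\eta_0$, where the vector $\eta^*$ is chosen below and has norm at most $1/2$. Up to $t_2$ the play is legal, by Step 2 and (13).

After $t_2$, every anchor lies on a segment from $0$ to $-(1+\delta)\nu_j$ with $\lambda_j>0$. By convexity, the play remains legal provided that
$$\|\eta\|\le s\quad\text{and}\quad\|\eta-(1+\delta)\nu_j\|\le s\ \text{ whenever }\lambda_j>0. \tag{16}$$

In case (a) of Lemma 4.3, take $\eta^*=0.6\,r\nu$, coast after $t_2$, and stop when $A=0.7<\Lambda$. Then $\eta=\eta^*-X$. By (15), $\eta$ is within $\delta$ of $\beta\nu$, where $\beta=0.6\,r+\alpha A\in[0.6\,r,\,0.85]$. Hence
$$\|\eta\|\le0.85+\delta,\qquad\|\eta-(1+\delta)\nu_j\|\le1-\beta+3\delta\le1-0.57\,r ,$$
and (16) follows from (11). We have $B\le1.2\,r$, so $CB\le1.2\sqrt r\le0.6$. The gain is at least $0.1>\sigma$.

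In case (b), take $\eta^*=\sqrt r\,e$, apply $v=\dot A\,b$ after $t_2$, and stop when $A=\Lambda$. Then $\eta=\eta^*-X+(A-A(t_2))b$, and (15) gives $\|\eta-\eta^*\|\le\delta+\sigma\le2\delta$. For $\lambda_j>0$, (12) gives
$$\|\eta^*-\nu_j\|^2\le1+r-2\sqrt r\,(c_1-\delta)\le s^2-6\delta\le(s-3\delta)^2 .$$
So (16) holds again. Now $B\le1+c_2\Lambda$, and the gain is at least $\Lambda(1-Cc_2)-C=1>\sigma$.

In both cases we reach a checkpoint within time $T_0$ with gain greater than $\sigma$. This is the final contradiction. ∎

*Proof of Theorem 4.2.* Starting from the play of duration zero, apply Proposition 4.4 a total of $\lfloor T/T_0\rfloor$ times. Fill the rest of $[0,T]$ with recentering moves, truncating the last one. These moves cost the benchmark nothing.

Let $d$ and $v$ be given by (8) for the resulting legal play. By (9) and the definition of the gain,
$$E_T(u)\ge C\,E_T(v)+N\sigma\lfloor T/T_0\rfloor\ge C\,E^*_{T,r}(d)+\frac{\tau T}{T_0}-\tau .$$
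Since $1\le\tau\le N$ and $T_0\le(M+2)\tau$, the theorem follows. ∎

### E. The exact ratio

Take $x(0)=0$. Call $C\ge1$ *achievable* if there is a constant $K$ such that, for every $T$, some safe decentralized controller for $\Sigma^N$ satisfies
$$E_T(u)\le C\,E^*_{T,r}(d)+K$$
along all closed-loop trajectories with admissible loads. The constant $K$ may depend on $N$. Let $\Pi_N(r)$ be the infimum of the achievable $C$.

**Corollary 4.5.** For $n\ge2$ and $0<r\le1/4$,
$$\Pi_N(r)\le\frac1{\sqrt r}\ \text{ for all }N,\qquad\lim_{N\to\infty}\Pi_N(r)=\frac1{\sqrt r}.$$
Moreover, $\Pi_N(0)\to\infty$ as $N\to\infty$.

*Proof.* Theorem 3.1 gives the ratio $1/\sqrt{r-\theta}$ with $K=0$, for every $\theta\in(0,r)$. For $C<1/\sqrt r$ and $N\ge M(n,r,C)$, Theorem 4.2 gives an excess that grows linearly in $T$. So neither $C$ nor any smaller ratio is achievable. Finally, $E^*_{T,0}\le E^*_{T,r}$ implies $\Pi_N(0)\ge\Pi_N(r)$ for every $r\in(0,1/4]$. ∎

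**Remark 4.6.** The restriction $n\ge2$ is necessary. On the line, $u_i$ and $e_i$ in the proof of Theorem 3.1 have the same sign, so (5) holds with $1$ in place of $C_\theta$.

## V. Comparison with Centralized Control

The benchmark both sees the whole network and knows the future. We now show that the first advantage alone is enough to keep the ratio bounded as $r\to0$.

We use the following result of Sellke [12, Theorem 1.1]. From any starting point in $\mathbb R^n$, there are deterministic online algorithms with these properties.

- Given closed convex sets one at a time, the first chooses a point in each. The length of its path is at most $n$ times the least possible length.
- Given convex functions $\varphi_m:\mathbb R^n\to\mathbb R_{\ge0}$ one at a time, the second chooses $\eta_m$ after seeing $\varphi_m$. Its cost $\sum_m\big(\varphi_m(\eta_m)+\|\eta_m-\eta_{m-1}\|\big)$ is at most $n+1$ times the least possible cost.

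**Theorem 5.1.** For all $n$, $N$ and $0<r<1$, there is a causal controller for $\Sigma^N$, using the states of all subsystems, that keeps $\|x_i\|\le1$ and satisfies
$$E_T(u)\le6(n+1)(4n+1)\,E^*_{T,r}(d)$$
for all $T$ and all admissible loads.

*Proof.* Let $\zeta$ be the response of (6) to the load with zero input, and put $\varepsilon=x-\zeta$. Then
$$u_i=\dot\varepsilon_i+\varepsilon_i-\bar\varepsilon. \tag{17}$$
The controller can therefore prescribe $\varepsilon$ and recover $\zeta$ from the state. From (6), $\|\zeta_i-\bar\zeta\|\le50$, and hence $\|\dot\zeta_i\|\le75$.

*The controller.* Choose $h$ with $1/h\in\mathbb N$ and $150h\le1-s$. At time $kh$, the ball $S_{i,k}=\{p:\|\zeta_i(kh)+p\|\le s\}$ is known. Group the sampling times in $(0,T]$ into windows $(m-1,m]$, $m\ge1$.

Let $\varphi_{i,m}(\eta)$ be the least length of a path that starts at $\eta$ and visits the balls $S_{i,k}$ of window $m$ in order. This function is convex and 1-Lipschitz, and so is its average $\varphi_m$ over $i$. Set $\eta_0=0$, and obtain $\eta_m$ after window $m$ by giving $\varphi_m$ to the second algorithm.

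During window $m$, run the first algorithm for each $i$, starting from $\eta_{m-1}$. It returns points $p_{i,k}\in S_{i,k}$ along a path of length $D_{i,m}\le n\,\varphi_{i,m}(\eta_{m-1})$. On $[kh,(k+1)h]$, move $\varepsilon_i$ linearly from $p_{i,k-1}$ to $p_{i,k}$, where $p_{i,-1}=p_{i,0}=0$. Then $\|x_i\|\le s+150h\le1$.

*Its effort.* By the triangle inequality,
$$\int_0^T\|\dot\varepsilon_i\|\le\sum_m\big(2D_{i,m}+\|\eta_m-\eta_{m-1}\|\big).$$
In window $m$ we have $\|p_{i,k}-\eta_{m-1}\|\le D_{i,m}$, so $\sum_i\|p_{i,k}-\bar p_k\|\le2\sum_iD_{i,m}$. Each window has at most $1/h$ sampling times. By convexity, $\sum_i\int_0^T\|\varepsilon_i-\bar\varepsilon\|\le2\sum_{i,m}D_{i,m}$. Using (17) and the Lipschitz property of $\varphi_m$, we get
$$\frac{E_T(u)}N\le\sum_m\big(4n\,\varphi_m(\eta_{m-1})+\|\eta_m-\eta_{m-1}\|\big)\le(4n+1)\sum_m\big(\varphi_m(\eta_m)+\|\eta_m-\eta_{m-1}\|\big). \tag{18}$$

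*The comparison.* Let $(y,v)$ be a benchmark and put $B=E_T(v)/N$. Define $\xi_i^*$ and $\eta^*$ by $\dot\xi_i^*=-\xi_i^*+v_i$ and $\dot\eta^*=\bar\xi^*$, with zero initial values. Then $\varepsilon_i^*:=y_i-\zeta_i=\eta^*+\xi_i^*$. Variation of constants gives
$$\int_0^T\|\dot\eta^*\|\le B,\qquad\frac1N\sum_i\int_0^T\|\dot\varepsilon_i^*\|\le3B,\qquad\frac1N\sum_{i,m}\|\xi_i^*(m-1)\|\le\frac B{1-\exp(-1)}\le2B .$$
Since $\varepsilon_i^*(kh)\in S_{i,k}$,
$$\varphi_{i,m}\big(\eta^*(m-1)\big)\le\|\xi_i^*(m-1)\|+\int_{m-1}^{\min(m,T)}\|\dot\varepsilon_i^*\| .$$
The sequence $\eta^*(m-1)$ therefore has cost at most $6B$ for the functions $\varphi_m$. The last sum in (18) is then at most $6(n+1)B$, which proves the theorem. ∎

## VI. Case Study

### A. Two robots wedged against each other

The factor $1/\sqrt r$ can be seen in a steady state of two robots under (4). Take $n=N=2$ in (6) and put $\nu_{1,2}=[\sqrt r;\pm\sqrt{1-r}]$. At $x_i=-\varrho\nu_i$, the feedback is $u_i=F\nu_i$ with $F=2\varrho\,\kappa(1-\varrho^2)$. Choose $\varrho$ slightly above $\sqrt{1-\theta}$, so that $F>0$ and $\varrho+F\le1$.

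The constant load $d_i=x_i-\bar x-u_i$ makes this configuration an equilibrium, with effort rate $2F$. Under the same load, the points
$$y_{1,2}=[0;\mp(\varrho+F)\sqrt{1-r}]$$
have robustness at least $r$ and are held by $v_i=[F\sqrt r;0]$, with effort rate $2F\sqrt r$. The two local controllers push almost entirely against each other. Theorem 4.2 shows that, in a large all-to-all network, every deterministic decentralized design can be led into an equally wasteful situation.

### B. Mobile robot control

The positions of the robots in [2, Section V-B] obey (3) on a directed ring with equal weights, with $u_i$ the commanded planar velocity. This graph is balanced. Write the position targets as $\rho_i=1-\|p_i-p_i^*\|^2/R_i^2$, and consider the task of remaining in them.

If the benchmark stays within $90\%$ of each radius, then $r=0.19$, and (4) with small $\theta$ has ratio below $2.3$. For $99\%$ we have $r=0.0199$, and the ratio is below $7.1$. These bounds hold for any number of robots. By Corollary 4.5, no deterministic decentralized design can guarantee a ratio below $2.29$ and $7.08$, respectively, on all balanced networks.

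## VII. Conclusions

We determined the optimal effort ratio of deterministic decentralized control for ball-shaped always-tasks on large all-to-all networks. For $n\ge2$ and $0<r\le1/4$, it tends to $1/\sqrt r$, and a one-sided version of the controller of [2] already comes arbitrarily close to it. Memory, synchronization and model knowledge do not improve this limit, whereas access to all states gives a ratio independent of $r$.

The lower bound has three limitations. The threshold $M$ is a Ramsey number, so the rate of convergence in Corollary 4.5 remains open. The proof uses all-to-all coupling, and we do not know whether better controllers exist on a ring. Randomized controllers facing a load fixed in advance are also not covered.
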